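\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{procedure}{Procedure}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The drift of feasible randomization\\ in tests of copula symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The copula symmetry tests of Beare and Seo resample by reflecting each of $n$ rank pairs at random and then ranking again. We ask what this step does to the copula when it is repeated. For $o(n)$ rounds it only symmetrizes the copula, as exact randomization would. Over order $n$ rounds the empirical copula follows a nonlinear diffusion equation. After $N$ rounds with $N/n\to\infty$, the exchangeability step yields the comonotone copula, provided the true copula has no countermonotone ordinal summand. The radial symmetry step yields the independence copula, provided the true copula is not a Fr\'echet--Hoeffding bound and $\log N=o(n)$. In the diffusion limit the latter convergence is exponential, with sharp exponent $j_1^2/4-1$, where $j_1$ is the first zero of the Bessel function $J_0$. Near perfect dependence a single round matters: the Cram\'er--von Mises exchangeability tests, although valid at each fixed regular exchangeable copula, have size tending to one over the Gaussian family.
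\end{abstract}

\section{Introduction}

This paper concerns the resampling step in the tests of copula symmetry of \citet{BS20}. Let $(U,V)$ be distributed according to a copula $C$, and let $\pi$ be one of the two reflections
\begin{equation}\label{pi}
\pi(u,v)=(v,u)\qquad\text{or}\qquad\pi(u,v)=(1-u,1-v).
\end{equation}
If $\pi(U,V)$ has the same law as $(U,V)$, then $C$ is called exchangeable in the first case and radially symmetric in the second. Given a sample from $C$, one could reflect each observation with probability one half and obtain an exact randomization test \citep{R90}. Because the margins are unknown, Beare and Seo reflect the rank pairs instead, and then rank the result again. They call this feasible randomization. They prove that it gives asymptotically valid tests at each fixed symmetric copula that is regular in the sense of \citet{S12}.

Exact randomization differs from the bootstrap in how it behaves under repetition. Randomizing many times is the same in law as randomizing once. Bootstrapping many times is the Wright--Fisher model, and a single observation survives after order $n$ rounds \citep{K82}. Feasible randomization neither loses nor duplicates an observation, and it restores the margins exactly in every round. What does it do to the copula when it is repeated?

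We show that it eventually erases the dependence in the data, and that the two reflections do so in opposite directions. Write $M$, $W$ and $\Pi$ for the comonotone, countermonotone and independence copulas. If $N/n\to0$, the empirical copula after $N\geq1$ rounds converges to the symmetrization of $C$. If $N/n\to\infty$, the exchangeability step sends it to $M$, provided $C$ has no copy of $W$ as an ordinal summand. The radial symmetry step sends it to $\Pi$, provided $C\notin\{M,W\}$ and $\log N=o(n)$. Both conditions on $C$ hold for all regular copulas and all absolutely continuous copulas, symmetric or not. The transition takes place over order $n$ rounds and is governed by an explicit nonlinear diffusion equation.

The drift toward $M$ has two consequences for exchangeability tests. If each randomized sample is generated from the previous one, which is harmless for exact randomization, then with $N/n\to\infty$ draws every regular null copula is rejected with probability tending to one. More importantly, the Cram\'er--von Mises tests as originally proposed are not uniformly valid. Their rejection probability tends to one along Gaussian copulas whose correlation approaches one at a suitable fast rate.

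Feasible randomization has been applied to equality of copulas by \citet{S21} and to radial symmetry in higher dimensions by \citet{BFG22}. Other ways to calibrate symmetry tests are studied by \citet{GNQ12}, \citet{GN14}, \citet{KST19} and \citet{BG26}. The theory in \citet{BS20} and \citet{S21} describes fluctuations of order $n^{-1/2}$ in one round. The drift studied here has order $n^{-1}$ per round, and we know of no earlier work on it. The iterated bootstrap has been treated as a Markov chain by \citet{CL01} and \citet{K21}, and serial Monte Carlo tests go back to \citet{BC89}.

Our results also belong to the study of scaling limits of Markov chains on permutations, where copulas are called permutons; see \citet{RVV19} and the survey by \citet{BFW26}. \citet{FRL25} obtain permuton-valued diffusions from chains that duplicate and delete points. \citet{IY11} evolve copulas by the linear heat equation. In our equation the diffusion coefficient is degenerate and depends on the current copula. We derive it by the usual martingale and compactness method for mean-field systems \citep{S91}, and most of the work lies in determining its long-run behavior. For this we borrow the potential functions of martingale embedding theory \citep{CW76} and the tensorization property of maximal correlation \citep{W75}.

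Section \ref{secsetup} describes the effect of one round. Section \ref{secasym} gives the diffusion approximation and the two limit theorems, and Section \ref{secsize} the consequences for size. Section \ref{secfinal} lists some questions left open. All proofs are in Appendix \ref{appx}.

\section{One round of feasible randomization}\label{secsetup}

\subsection{Basic setup}

The data are $n$ independent and identically distributed pairs with continuous margins and copula $C$. We identify probability measures on $[0,1]^2$ with their distribution functions, and write $\|\cdot\|_\infty$ for the uniform norm. The symmetrization of $\mu$ is $\bar\mu=(\mu+\mu\circ\pi^{-1})/2$, and $\mu$ is symmetric if $\mu=\bar\mu$. A copula is regular if its partial derivatives $\dot C_1$ and $\dot C_2$ exist and are continuous on $(0,1)\times[0,1]$ and $[0,1]\times(0,1)$ respectively. We assume regularity only in Section \ref{secsize}.

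A configuration is a list of points $z_i=(u_i,v_i)$, $i=1,\ldots,n$, in which each coordinate runs through $1/n,2/n,\ldots,1$ in some order. The following procedure consists of Steps 1--3 of Procedure 3.2 in \citet{BS20}.

\begin{procedure}[One round]\label{round}\leavevmode
\begin{enumerate}
\item Toss independent fair coins $\tau_1,\ldots,\tau_n\in\{0,1\}$. Put $w_i=z_i$ if $\tau_i=0$, and $w_i=\pi z_i$ if $\tau_i=1$.
\item To break ties, draw independent uniform variables $\eta_1,\ldots,\eta_n$ on $(0,1)$ and form the points $w_i-(\eta_i,\eta_i)/n$.
\item Return the normalized rank pairs $z_1^*,\ldots,z_n^*$ of these points.
\end{enumerate}
\end{procedure}

Start from the normalized rank pairs of the data and apply Procedure \ref{round} repeatedly, with fresh randomness each time. Let $C_n^k$ be the empirical distribution of the configuration after $k$ rounds. Thus $C_n^0$ is the empirical copula, and Beare and Seo obtain critical values from copies of $C_n^1$.

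For points $z=(u,v)$ and $z'=(u',v')$ with $\pi z'=(u'',v'')$, define
\[
\beta(z)=\frac14\sgn(\pi z-z),\qquad
h(z,z')=\begin{pmatrix}\ind(u'\leq u)-\ind(u''\leq u)\\ \ind(v'\leq v)-\ind(v''\leq v)\end{pmatrix},
\]
where the sign is taken coordinatewise and $\sgn0=0$. The vector $h$ records how the coin of a point at $z'$ affects the ranks of a point at $z$. Lemma \ref{lemmove} shows that ranking moves each point by order $n^{-1/2}$ through the coins of the others, and pulls it toward its own mirror image by $\beta/n$ on average. These two effects lead to the operator
\begin{equation}\label{gen}
\cL_\mu f(z)=\beta(z)^\top\nabla f(z)+\frac18\int h(z,z')^\top\nabla^2f(z)\,h(z,z')\,\mu(\mathrm dz').
\end{equation}

\subsection{Exchangeability}

Let $\pi(u,v)=(v,u)$. We picture $z=(u,v)$ as the closed interval $I$ with endpoints $u$ and $v$, midpoint $m=(u+v)/2$ and signed half-length $\ell=(v-u)/2$. Two intervals \emph{cross} if their endpoints strictly interlace. Let $\mu$ be a copula and $I'$ the interval of a draw $z'$ from $\mu$. Almost surely $h(z,z')=\pm(\ind(u\in I'),-\ind(v\in I'))^\top$. Hence, with $\partial_\ell=\partial_v-\partial_u$,
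\begin{equation}\label{genex}
\cL_\mu f=-\frac14\sgn(\ell)\,\partial_\ell f+\frac18\left(q_0\,\partial_\ell^2f+q_1\,\partial_u^2f+q_2\,\partial_v^2f\right).
\end{equation}
Here $q_0$, $q_1$ and $q_2$ are the probabilities that $I'$ contains both of $u$ and $v$, only $u$, and only $v$. In particular $q_1+q_2$ is the probability that $I'$ crosses $I$. The first-order term of \eqref{genex} does not act on midpoints. This reflects an exact property at every sample size.

\begin{lemma}\label{lemmart}
Let $\pi(u,v)=(v,u)$ and fix $n$. Along successive rounds each sum $u_i+v_i$ is a martingale, and the sample value of Spearman's rho is a submartingale. Almost surely the configuration eventually satisfies $u_i=v_i$ for all $i$.
\end{lemma}

So no law of the ranks is preserved by the exchangeability step unless it is concentrated on comonotone configurations. The lemma says nothing about how many rounds are needed.

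\subsection{Radial symmetry}

Let $\pi(u,v)=(1-u,1-v)$. Put $\bar u=\min(u,1-u)$ and $h_u(x)=\ind(x\leq u)-\ind(1-x\leq u)$. Almost everywhere, $h_u$ equals $1$ on $[0,\bar u]$, equals $-1$ on $[1-\bar u,1]$, and vanishes in between. For a copula $\mu$ we therefore have
\begin{equation}\label{genrad}
\cL_\mu f=\cA_uf+\cA_vf+\frac14\left(\int h_u(u')h_v(v')\,\mu(\mathrm du',\mathrm dv')\right)\partial_u\partial_vf,
\end{equation}
where $\cA_u$ and $\cA_v$ denote the operator $\cA g=\frac14(\bar u g')'$ applied to the first and second argument. Each coordinate follows the same fixed diffusion, and the copula enters only through the covariance of the two.

\section{Asymptotic properties}\label{secasym}

\subsection{Diffusion approximation}

Let $\pi$ be either reflection in \eqref{pi}.

\begin{definition}
A \emph{flow} is a continuous path $(C_t)_{t\geq0}$ of symmetric copulas such that, for every twice continuously differentiable $f$ and every $t\geq0$,
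\begin{equation}\label{flow}
\int f\dd C_t=\int f\dd C_0+\int_0^t\!\!\int\cL_{C_s}f\dd C_s\dd s.
\end{equation}
\end{definition}

One unit of time corresponds to $n$ rounds.

\begin{thm}\label{thmflow}
For all $T,\delta>0$ there are $c>0$ and $n_0$ with the following property. For every $n\geq n_0$ and every initial configuration, with probability at least $1-e^{-cn}$ there is a flow $(C_t)$ such that
\[
\max_{0\leq k\leq nT}\|\bar C_n^k-C_{k/n}\|_\infty\leq\delta\qquad\text{and}\qquad\max_{1\leq k\leq nT}\|C_n^k-C_{k/n}\|_\infty\leq\delta.
\]
Every symmetric copula is the starting point of some flow. For any copula $C$, if $N\geq1$ and $N/n\to0$, then $\|C_n^N-\bar C\|_\infty\to0$ in probability.
\end{thm}

We do not claim that a flow is determined by its starting point. The results below apply to all flows, so uniqueness is not needed. We write $\pr_t$ and $\E_t$ for probability and expectation when $(U,V)$ and $(U',V')$ are independent draws from $C_t$.

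\subsection{Asymptotic properties: exchangeability}

\begin{definition}
A nonempty interval $(a,b)$ is a \emph{countermonotone block} of a copula $C$ if $C(a,a)=a$, $C(b,b)=b$, and $U+V=a+b$ almost surely on $\{a<U<b\}$. A copula is \emph{layered} if every component of the open set $\{x:C(x,x)<x\}$ is such a block.
\end{definition}

The layered copulas are the ordinal sums of copies of $W$, and the only one without blocks is $M$. A regular or absolutely continuous copula has no countermonotone block. Let $\rho(C)$ denote Spearman's rho.

\begin{thm}\label{thmex}
Let $\pi(u,v)=(v,u)$.
\begin{enumerate}
\item[(a)] Every flow satisfies
\begin{equation}\label{rhodot}
\frac{\mathrm d}{\mathrm dt}\rho(C_t)=\frac32\,\pr_t(I\text{ crosses }I'),
\end{equation}
and converges as $t\to\infty$ to a layered copula. Every countermonotone block of the limit is a countermonotone block of $C_0$.
\item[(b)] If $C$ has no countermonotone block and $N/n\to\infty$, then $\|C_n^N-M\|_\infty\to0$ in probability.
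\end{enumerate}
\end{thm}

At $\Pi$ the crossing probability is $1/3$, so one round raises the expected rank correlation of independent data by about $1/(2n)$. Monotonicity of $\rho$ does not identify the limit, because the derivative \eqref{rhodot} vanishes at many copulas, including all layered ones. The main step is to show that a new block cannot form, even in infinite time. Its formation would require midpoints to gather at its center. However, intervals with midpoints some distance away cross those already at the center, and disperse them faster than they can gather.

\subsection{Asymptotic properties: radial symmetry}

Let $\lambda(C)$ be the maximal correlation of $C$, that is, the supremum of $\E f(U)g(V)$ over functions $f,g$ with mean zero and variance one. Taking indicators shows that $\|C-\Pi\|_\infty\leq\lambda(C)/4$. Let $j_1=2.4048\ldots$ be the first positive zero of $J_0$, and put
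\[
\theta=j_1^2/4-1=0.4457\ldots.
\]

\begin{thm}\label{thmrad}
Let $\pi(u,v)=(1-u,1-v)$.
\begin{enumerate}
\item[(a)] Every flow with $\lambda(C_0)<1$ satisfies
\[
\frac{\lambda(C_t)}{1-\lambda(C_t)}\leq e^{-\theta t}\,\frac{\lambda(C_0)}{1-\lambda(C_0)},\qquad t\geq0.
\]
The exponent is sharp: one such flow has $\lambda(C_t)\geq e^{-\theta t}/8$ for all $t$.
\item[(b)] Let $\mathcal K$ be a compact set of symmetric copulas containing neither $M$ nor $W$. There is a constant $K$ such that $\lambda(C_t)\leq Ke^{-\theta t}$ for every flow that starts in $\mathcal K$.
\item[(c)] If $C\notin\{M,W\}$, $N/n\to\infty$ and $\log N=o(n)$, then $\|C_n^N-\Pi\|_\infty\to0$ in probability.
\end{enumerate}
\end{thm}

The exponent is the difference of two rates. The diffusion of the two coordinates destroys correlation at rate at least $j_1^2/4$, which is twice the spectral gap of $\cA$. The use of the same coins in both coordinates rebuilds weak correlation at rate at most one. Independence is stable because $j_1>2$.

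\section{Size control}\label{secsize}

In this section $\pi(u,v)=(v,u)$. With $C_n=C_n^0$ and $C_n^\top(u,v)=C_n(v,u)$, the exchangeability statistics of \citet{GNQ12} are
\[
R_n=n\iint(C_n-C_n^\top)^2\dd u\dd v,\quad S_n=n\int(C_n-C_n^\top)^2\dd C_n,\quad T_n=\sqrt n\,\|C_n-C_n^\top\|_\infty.
\]
Given $N$ randomized values of a statistic and a level $\alpha\in(0,1)$, the test rejects when the observed value exceeds the $(N-\lfloor N\alpha\rfloor)$th smallest of them. What it does in case of equality is irrelevant below.

Call the test \emph{serial} if the randomized values are computed from $C_n^1,\ldots,C_n^N$. This happens if the ranks are overwritten in each round. For exact randomization, such an implementation is equivalent to restarting from the data each time.

\begin{thm}\label{thmserial}
Let $C$ be regular and exchangeable, and let $N/n\to\infty$. The serial test based on $R_n$, $S_n$ or $T_n$ rejects with probability tending to one.
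\end{thm}

Beare and Seo do restart from the data, so Theorem \ref{thmserial} does not apply to their tests. When the data are nearly comonotone, however, one round already removes a fixed fraction of the asymmetry in the ranks.

\begin{thm}\label{thmsize}
Consider the test of \citet{BS20} based on $R_n$ or $S_n$, using either all $2^n$ reflections or any number of random draws. For samples of size $n$ from the Gaussian copula with correlation $(1-n^{-14/5})/(1+n^{-14/5})$, its rejection probability tends to one. Its size over the Gaussian copulas with correlation in $(0,1)$ therefore tends to one, at every nominal level.
\end{thm}

These copulas are regular and exchangeable. The sequence is an extreme one, and the theorem does not conflict with the pointwise result of Beare and Seo. It shows that their result cannot be made uniform over the null without a further restriction.

\section{Final remarks}\label{secfinal}

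Three questions remain open. The first is what happens to the copulas excluded from Theorem \ref{thmex}(b), and to $W$ in Theorem \ref{thmrad}(c). An answer must depend on details that the diffusion approximation does not see. That approximation is unchanged if $\eta_i$ is replaced by $1-\eta_i$ in the second coordinate, and under this rule countermonotone data remain countermonotone. The second is whether the exact absorption in Lemma \ref{lemmart} takes order $n$ rounds. The third concerns small samples. None of the sixty null rejection rates that \citet[Table 5.1]{BS20} report for their exchangeability tests is below the nominal level. A drift toward $M$, where the statistics vanish, is a plausible cause, but confirming this would require a second-order expansion of the rejection probability.

\appendix
\section{Proofs and supplementary lemmas}\label{appx}

Positive constants $K$ and $c$ may change from line to line. Write $\Gamma_f(\mu)=\int\cL_\mu f\dd\mu$. We use Bonami's inequality \citep[Thm.\ 9.21]{O14}: for $p\geq2$, the $L^p$ norm of a polynomial of degree $d$ in independent fair signs is at most $(p-1)^{d/2}$ times its $L^2$ norm.

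\subsection{One round and the diffusion approximation}

\begin{lemma}\label{lemmove}
Fix a configuration, and put $\xi_i=z_i^*-w_i$ and $\epsilon_j=(-1)^{\tau_j}$. Then
\begin{equation}\label{move}
n\xi_i=\frac12\sum_{j\neq i}\epsilon_jh(w_i,z_j)+O(1),
\end{equation}
with a remainder bounded by an absolute constant. In the exchangeability case $\E(n\xi_i\mid\tau_i)=\beta(w_i)$. In the radial case $\E(n\xi_i\mid\tau_i)=\beta(w_i)+(\frac12,\frac12)^\top$, unless $u_i=1$ or $v_i=1$.
\end{lemma}

\begin{proof}
The two coordinates are treated alike, so consider the first. Let $x_j^0$ and $x_j^1$ be $n$ times the first coordinates of $z_j$ and $\pi z_j$, and put $r=x_i^{\tau_i}$ and $r'=x_i^{1-\tau_i}$. The $2n$ integers $x_j^0,x_j^1$ are $1,1,\ldots,n,n$ in the exchangeability case and $0,1,1,\ldots,n-1,n-1,n$ in the radial case. So at most one point ties with point $i$, and its new rank is $\sum_{j\neq i}\ind(x_j^{\tau_j}\leq r)+O(1)$. Now
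\[
\ind(x_j^{\tau_j}\leq r)=\tfrac12\{\ind(x_j^0\leq r)+\ind(x_j^1\leq r)\}+\tfrac12\epsilon_jh_1(w_i,z_j),
\]
where $h_1$ is the first component of $h$. The first terms sum to $r+O(1)$, which proves \eqref{move}.

A tie is won with probability one half. Given $\tau_i$, the expected new rank is therefore
\[
1+\sum_{j\neq i}\left\{\frac12+\frac{\sgn(r-x_j^0)+\sgn(r-x_j^1)}4\right\}=\frac{n+1}2+\frac{\Sigma+\sgn(r'-r)}4,
\]
where $\Sigma$ is the sum of $\sgn(r-x)$ over all $2n$ integers $x$. In the exchangeability case $\Sigma=4r-2n-2$. In the radial case $\Sigma=4r-2n$ if $0<r<n$, that is, if $u_i\neq1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemmart}]
Reflection preserves $u_i+v_i$, and the coordinates of $\beta$ sum to zero. So $u_i+v_i$ is a martingale by Lemma \ref{lemmove}. Spearman's rho is an increasing affine function of $\sum_i(u_i+v_i)^2$, and hence a submartingale.

A comonotone configuration never changes. Suppose instead that $u_i\neq v_i$. If every point except $i$ is reflected, then $i$ is involved in a tie. In that event $u_i^*+v_i^*$ is strictly larger when $\eta_i$ is the smallest of the $\eta_j$ than when it is the largest. So $u_i+v_i$ changes with positive probability. There are finitely many configurations and bounded martingales converge, so the configuration is eventually comonotone.
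\end{proof}

\begin{lemma}\label{lemdrift}
Fix a configuration, and let $\mu$ and $\mu^*$ be the empirical distributions before and after one round. Let $f$ be a polynomial and $p\geq2$. If $f\circ\pi=f$, then $D=n\int f\dd(\mu^*-\mu)$ satisfies
\[
|\E D-\Gamma_f(\bar\mu)|\leq Kn^{-1/2},\qquad\|D\|_{L^p}\leq Kp.
\]
If $f\circ\pi=-f$, then $\|\int f\dd\mu^*\|_{L^p}\leq K\sqrt{p/n}$. The constant $K$ depends only on $f$.
\end{lemma}

\begin{proof}
By \eqref{move} and Bonami's inequality, applied conditionally on $\tau_i$, we have $\|\xi_i\|_{L^p}\leq K\sqrt{p/n}$. If $f\circ\pi=-f$, then $\int f\dd\mu^*=n^{-1}\sum_i\{\epsilon_if(z_i)+O(|\xi_i|)\}$, which gives the last claim.

Let $f\circ\pi=f$. Then $f(w_i)=f(z_i)$, so
\[
D=\sum_i\left\{\nabla f(w_i)^\top\xi_i+\tfrac12\xi_i^\top\nabla^2f(w_i)\xi_i+O(|\xi_i|^3)\right\}.
\]
The average of the laws of the $w_i$ is $\bar\mu$. By Lemma \ref{lemmove}, the linear terms have total expectation $\int\beta^\top\nabla f\dd\bar\mu+O(n^{-1})$. The constant $(\frac12,\frac12)^\top$ in the radial case contributes nothing, because there $\nabla f(\pi z)=-\nabla f(z)$. By \eqref{move},
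\[
\E(\xi_i\xi_i^\top\mid\tau_i)=\frac1{4n}\int h(w_i,z')h(w_i,z')^\top\mu(\mathrm dz')+O(n^{-3/2}).
\]
We may replace $\mu$ by $\bar\mu$ here, since $h(z,\pi z')=-h(z,z')$. The cubic terms contribute $O(n^{-1/2})$. This proves the estimate of $\E D$.

For each $i$, the identity $\nabla f(\pi z_i)^\top h(\pi z_i,z_j)=-\nabla f(z_i)^\top h(z_i,z_j)$ holds for all $j$ in the exchangeability case. In the radial case it holds for all but a bounded number of $j$, since $h(\pi z_i,z_j)=h(z_i,z_j)$ in the absence of ties. Hence
\[
D=\frac1{2n}\sum_{i\neq j}\epsilon_i\epsilon_j\nabla f(z_i)^\top h(z_i,z_j)+O\Big(1+\sum_i|\xi_i|^2\Big).
\]
The first term has bounded $L^2$ norm, so both terms have $L^p$ norm at most $Kp$.
\end{proof}

\begin{lemma}\label{lemcompact}
It is enough to check \eqref{flow} for polynomials $f$ with $f\circ\pi=f$. For such $f$, the functional $\Gamma_f$ is bounded on probability measures and weakly continuous at every copula. The flows are uniformly equicontinuous, and form a compact set under locally uniform convergence.
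\end{lemma}

\begin{proof}
For a copula $\mu$, \eqref{genex} and \eqref{genrad} give $\cL_\mu(f\circ\pi)=(\cL_\mu f)\circ\pi$. So every term of \eqref{flow} vanishes when $f\circ\pi=-f$. The first claim follows because polynomials are dense in $C^2([0,1]^2)$.

Boundedness is clear. The discontinuities of $h$ form a null set for $C\otimes C$ when $C$ is a copula. In the radial case the discontinuities of $\beta$ are null for $C$. In the exchangeability case $\beta^\top\nabla f$ is continuous, because $\partial_\ell f$ vanishes on the diagonal. This proves continuity of $\Gamma_f$.

By \eqref{flow}, each moment of $C_t$ is Lipschitz in $t$, uniformly over flows. The copulas form a compact set on which convergence of moments, weak convergence and uniform convergence agree. The last claim now follows from the Arzel\`a--Ascoli theorem and the continuity of $\Gamma_f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmflow}]
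Enumerate the monomials as $g_1,g_2,\ldots$, and put $g_l^\pm=(g_l\pm g_l\circ\pi)/2$. Call a trajectory $L$-good if $n\geq L$ and, for all $l\leq L$ and $1\leq k\leq nL$,
\[
\left|\int g_l^+\dd(C_n^k-C_n^0)-\frac1n\sum_{r=0}^{k-1}\Gamma_{g_l^+}(\bar C_n^r)\right|\leq\frac1L,\qquad\left|\int g_l^-\dd C_n^k\right|\leq\frac1L.
\]
Fix $L$. The moment bounds of Lemma \ref{lemdrift} give $\E e^{s(D-\E D)}\leq e^{Ks^2}$ for small $|s|$, conditionally on any configuration. By the maximal inequality for exponential supermartingales, the partial sums of $nL$ successive variables $D-\E D$ leave $[-n/(2L),n/(2L)]$ with probability at most $2e^{-cn}$. The accumulated error in replacing $\E D$ by $\Gamma_f$ is $O(\sqrt n)$. The last bound of Lemma \ref{lemdrift} shows that each inequality for $g_l^-$ also fails with exponentially small probability. So, for some $c>0$ and all large $n$, the trajectory is $L$-good with probability at least $1-e^{-cn}$.

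Now take any sequence of $L$-good trajectories with $L\to\infty$. Each moment of $\bar C_n^{\lfloor nt\rfloor}$ is locally uniformly within $o(1)$ of a function of $t$ with a fixed Lipschitz constant. Along a subsequence, all these moments converge locally uniformly. The limits are the moments of a continuous path $(C_t)$ of symmetric copulas. By Lemma \ref{lemcompact} and dominated convergence, this path is a flow. Whenever $k/n\to t$, the measures $\bar C_n^k$ converge weakly to $C_t$, and so do the measures $C_n^k$ if $k\geq1$. Since $C_t$ is continuous, the distribution functions converge uniformly. Arguing by contradiction, we conclude that for some $L$ every $L$-good trajectory satisfies the two inequalities of the theorem for some flow.

Given a symmetric copula, choose configurations whose empirical distributions converge to it. The first assertion and compactness then give a flow starting from it. The final assertion follows from equicontinuity of flows and consistency of the empirical copula.
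\end{proof}

\subsection{Exchangeability}

For a function $\phi$ of the midpoint, \eqref{genex} and \eqref{flow} give
\begin{equation}\label{mid}
\frac{\mathrm d}{\mathrm dt}\E_t\phi(m)=\frac1{32}\,\E_t[\phi''(m);\,I\text{ crosses }I'].
\end{equation}
Since $\rho=24\E m^2-7$, this proves \eqref{rhodot}. It also shows that the law $\nu_t$ of $m$ increases in convex order. Hence $\nu_t$ converges weakly to some $\nu_\infty$.

\begin{lemma}\label{lemlayer}
Every flow converges to a layered copula.
\end{lemma}

\begin{proof}
Let $d$ and $d'$ be the lengths of $I$ and $I'$. Applying \eqref{genex} to $(v-u)^4$, and exchanging the roles of $I$ and $I'$ in the $q_0$ term, gives
\[
\frac{\mathrm d}{\mathrm dt}\E_td^4=-2\E_td^3+6\E_t[d'^2;\,I'\subset I]+\frac32\E_t[d^2;\,I\text{ crosses }I'].
\]
We have $(m'-m)^2+d'^2/4=\{(U'-m)^2+(V'-m)^2\}/2$. Because $U'$ and $V'$ are uniform,
\[
\E_t\left[\{(m'-m)^2+d'^2/4\}\ind(I'\subset I)\,\middle|\,I\right]\leq\int_I(x-m)^2\dd x=\frac{d^3}{12}.
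\]
Combining these facts with \eqref{rhodot},
\[
\frac{\mathrm d}{\mathrm dt}\{2\rho(C_t)-\E_td^4\}\geq\frac32\pr_t(I\text{ crosses }I')+24\E_t[(m-m')^2;\,I'\subset I]\geq\mathcal D(C_t),
\]
where $\mathcal D(C)=\E[(m-m')^2;\,I\cap I'\neq\emptyset]$ for two independent draws from $C$. Thus $\mathcal D(C_t)$ is integrable over $[0,\infty)$. The functional $\mathcal D$ is continuous on copulas, so $t\mapsto\mathcal D(C_t)$ is uniformly continuous by Lemma \ref{lemcompact}. It therefore tends to zero.

Let $C^*$ be a limit point of the flow. Under $C^*$, two independent intervals that meet have the same midpoint almost surely. Let $(a,b)$ be a component of $\{x:C^*(x,x)<x\}$. For $x\in(a,b)$ the event $\{x\in I\}$ has probability $2(x-C^*(x,x))>0$, and on this event $m$ equals a constant $x_0(x)$. For $x'$ near $x$, the events $\{x\in I\}$ and $\{x'\in I\}$ overlap with positive probability. So $x_0$ is locally constant, hence constant on $(a,b)$. Any interval with $U\in(a,b)$ meets, with positive probability, an independent copy whose midpoint is $x_0$. Hence $m=x_0$ almost surely on $\{a<U<b\}$. This event agrees almost surely with $\{a<V<b\}$, and taking expectations gives $x_0=(a+b)/2$. So $C^*$ is layered.

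A layered copula is determined by its midpoint law, whose atoms give the centers and lengths of the blocks. All limit points have midpoint law $\nu_\infty$, so they coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmex}(a)]
Let $(a,b)$ be a block of the limit $C^*$, with center $x_0$, and put $\zeta=(b-a)/16$. We must show that $(a,b)$ is a block of $C_0$.

\emph{Step 1: a concave potential.} By \eqref{rhodot}, the measure
\[
Q_t(A)=\frac1{16}\int_t^\infty\pr_s(m\in A,\ I\text{ crosses }I')\dd s
\]
is finite. By \eqref{mid}, $\int\phi\dd(\nu_\infty-\nu_t)=\frac12\int\phi''\dd Q_t$. Taking $\phi(y)=\int|y-x|g(x)\dd x$ for continuous $g$ of compact support shows that $Q_t$ has the continuous density
\[
p_t(x)=\int|y-x|\,(\nu_\infty-\nu_t)(\mathrm dy).
\]
The measure $\nu_\infty$ gives no mass to $O=(a,b)\setminus\{x_0\}$. So $p_t$ is nonnegative and concave on each of $[a,x_0]$ and $[x_0,b]$, which have length $8\zeta$. Put
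\[
p_t^*=\max_{[a,b]}p_t,\qquad H=\{x:3\zeta/2\leq|x-x_0|\leq5\zeta/2\}.
\]
On the side of $x_0$ where the maximum is attained, concavity gives $p_t\geq p_t^*/8$ throughout $H$. Therefore
\begin{equation}\label{step1}
\frac\zeta8\,p_t^*\leq Q_t(H)\leq\int_t^\infty\pr_s(m\in H)\dd s.
\end{equation}

\emph{Step 2: a test function.} Let $G=\{z:\zeta\leq|m-x_0|\leq3\zeta,\ \zeta\leq|\ell|\leq4\zeta\}$. We claim that, for some $K$ and all large $t$,
\begin{equation}\label{step2}
\int_t^\infty\pr_s(m\in H)\dd s\leq K\int_t^\infty C_s(G)\dd s.
\end{equation}
Let $\psi(x)=\exp\{-1/(\zeta^2-x^2)\}$ for $|x|<\zeta$, and $\psi(x)=0$ otherwise. The ratio $\psi''/\psi$ tends to $+\infty$ at $\pm\zeta$, so $\psi''\geq-K_0\psi$ for some $K_0>0$. Choose $B$ so large that
\[
B/4-K_0/8\geq1\qquad\text{and}\qquad\zeta B^2/8-B/4-K_0/8\geq1.
\]
Let $\omega$ be a smooth positive function equal to $\cosh(By)$ for $|y|\leq2\zeta$ and to $e^{-B|y|}$ for $|y|\geq3\zeta$. Define
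\[
f(u,v)=\sum_{x=x_0\pm2\zeta}\int_{\mathbb R}\psi(u-x+y)\,\psi(v-x-y)\,\omega(y)\dd y.
\]
The product of the two $\psi$ factors is a function of $m-x$ and $\ell-y$, and is positive exactly when $|m-x|+|\ell-y|<\zeta$. So $f$ vanishes unless $\zeta<|m-x_0|<3\zeta$, and $f$ is bounded away from zero on the part of the unit square where $m\in H$. Applying $\partial_\ell$ to $f$ replaces $\omega$ by $\omega'$. Also $\partial_u^2f\geq-K_0f$ and $\partial_v^2f\geq-K_0f$.

If $|\ell|\geq4\zeta$, then $-\sgn(\ell)\partial_\ell f=Bf$ and $\partial_\ell^2f\geq0$. So \eqref{genex} gives $\cL_{C_s}f\geq f$. If $|\ell|\leq\zeta$, then $|\partial_\ell f|\leq Bf$ and $\partial_\ell^2f=B^2f$. If moreover $f>0$, then $I\subset[x_0-4\zeta,x_0+4\zeta]$. The probability that $I'$ contains the latter interval tends to $8\zeta$, so $q_0\geq\zeta$ for all large $s$. Again $\cL_{C_s}f\geq f$. Altogether,
\[
\cL_{C_s}f\geq f-K\ind_G\qquad\text{for all large }s.
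\]
Insert this in \eqref{flow} between times $t$ and $T$, and let $T\to\infty$. Since $f\geq0$ and $\int f\dd C^*=0$, we obtain $\int_t^\infty\E_sf\dd s\leq K\int_t^\infty C_s(G)\dd s$. This proves \eqref{step2}.

\emph{Step 3: symmetry of crossing.} An interval in $G$ crosses the interval with midpoint $x_0$ and half-length $y>0$ exactly when $y$ lies strictly between $\big||m-x_0|-|\ell|\big|$ and $|m-x_0|+|\ell|$. Under $C^*$, the half-lengths of intervals with midpoint $x_0$ have density $2$ on $(0,8\zeta)$. Each $z\in G$ is therefore crossed by such an interval with probability at least $4\zeta$.

Fix $r\in(0,\zeta)$. The set of pairs $(z,z')$ for which $I$ crosses $I'$ and $|m'-x_0|<r$ is open, and $G$ is compact. By the portmanteau theorem, for all large $s$,
\[
\inf_{z\in G}C_s\{z':I'\text{ crosses }I,\ |m'-x_0|<r\}\geq\zeta.
\]
Crossing is a symmetric relation, so for all large $t$,
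\begin{equation}\label{step3}
\zeta\int_t^\infty C_s(G)\dd s\leq16\,Q_t\big((x_0-r,x_0+r)\big)\leq32\,r\,p_t^*.
\end{equation}
Inequalities \eqref{step1}--\eqref{step3} give $p_t^*\leq Krp_t^*$ for all large $t$, with $K$ independent of $r$. Choosing $r<1/K$ shows that $p_t^*=0$ for all large $t$.

\emph{Step 4: return to time zero.} Since $p_t''=2(\nu_\infty-\nu_t)$, we have $\nu_t(O)=0$ for all large $t$. Let $\phi$ be any shifted and rescaled copy of $\psi$ supported in $O$. Then $\phi''\geq-K\phi$, so $e^{Ks}\E_s\phi(m)$ is nondecreasing by \eqref{mid}. It vanishes for large $s$, hence for all $s$. Thus $\nu_s(O)=0$ for all $s\geq0$. It follows that $Q_0(O)=0$, and so $p_0(a)=p_0(b)=0$.

Under any copula, $\E|m-x|\leq\int_0^1|y-x|\dd y$, with equality exactly when $x$ is almost surely not interior to $I$. Equality holds under $C^*$ at $x=a$ and $x=b$, and therefore also under $C_0$. Hence $C_0(a,a)=a$ and $C_0(b,b)=b$. Under $C_0$, the event $a<U<b$ then implies $a<m<b$, and so $m=x_0$ because $\nu_0(O)=0$. Thus $(a,b)$ is a block of $C_0$.
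\end{proof}

\begin{proof}[Proof of Theorem \ref{thmex}(b)]
A block of $\bar C$ is also a block of $C$, because the two have the same diagonal and $C\leq2\bar C$ as measures. By part (a), every flow from $\bar C$ converges to $M$.

Fix $\varepsilon>0$. There is an integer $T$ such that $\rho(C_T)>1-\varepsilon$ for every flow with $\|C_0-\bar C\|_\infty\leq1/T$. Otherwise compactness and the monotonicity of $\rho$ would give a flow from $\bar C$ with $\rho(C_t)\leq1-\varepsilon$ for all $t$. Let $\rho_n^k$ be the sample value of Spearman's rho after $k$ rounds. Theorem \ref{thmflow} gives $\liminf_n\E\rho_n^{nT}\geq1-\varepsilon$. By Lemma \ref{lemmart}, $\E\rho_n^N\geq\E\rho_n^{nT}$ once $N\geq nT$. Hence $\E\rho_n^N\to1$. This means $\E\int(u-v)^2\dd C_n^N\to0$, which implies the claim.
\end{proof}

\subsection{Radial symmetry}

Here $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$, and parity refers to reflection about $1/2$. In the variable $\sqrt{2\bar u}$, the operator $\cA$ is one eighth of the radial Laplacian on the unit disc. Its odd eigenfunctions are
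\[
\varphi_l(u)=\sgn(1-2u)\,\frac{J_0(j_l\sqrt{2\bar u})}{|J_1(j_l)|},\qquad\cA\varphi_l=-\frac{j_l^2}8\varphi_l,
\]
where $j_1<j_2<\cdots$ are the positive zeros of $J_0$. Its nonconstant even eigenfunctions are multiples of $J_0(j\sqrt{2\bar u})$, with eigenvalue $-j^2/8$, where $j$ is a positive zero of $J_1$. We use the following classical facts \citep{W44}. The Fourier--Bessel and Dini systems are complete, so these eigenfunctions and the constant form an orthogonal basis, with $\|\varphi_l\|=1$. All positive zeros of $J_1$ exceed $j_1$. Finally, $|J_0|\leq1$, $j_l\asymp l$, $|J_1(j_l)|\asymp l^{-1/2}$ and $J_1(j_1)=0.519\ldots$. Note that $\varphi_1$ is strictly decreasing.

Let $\mathcal V$ be the linear span of the nonconstant eigenfunctions. It is dense among functions with mean zero. For $f\in\mathcal V$, put
\begin{equation}\label{gap}
\cE(f)=\frac12\int_0^1\bar uf'(u)^2\dd u=-2\langle f,\cA f\rangle\geq(1+\theta)\|f\|^2.
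\end{equation}
For $f,g\in\mathcal V$, put $B_t(f,g)=\frac14\E_t[f'(U)h_U(U')\,g'(V)h_V(V')]$.

\begin{lemma}\label{lemduhamel}
Let $s\leq t$ and $f,g\in\mathcal V$, and write $f_q=e^{(t-q)\cA}f$ and $g_q=e^{(t-q)\cA}g$. Then
\begin{equation}\label{duhamel}
\E_tf(U)g(V)=\E_sf_s(U)g_s(V)+\int_s^tB_q(f_q,g_q)\dd q.
\end{equation}
For every $f\in L^2[0,1]$ with mean zero, and either sign,
\begin{equation}\label{L1}
\E_t|f(U)\pm f(V)|\geq\E_0|e^{t\cA}f(U)\pm e^{t\cA}f(V)|.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{flow} extends in the usual way to test functions that depend smoothly on time, with $\cL$ replaced by $\partial_q+\cL$. Apply it to $\Phi(f_q(u),g_q(v))$ for a smooth $\Phi$. The eigenfunctions are continuously differentiable, and their second derivatives are bounded and continuous except at $1/2$. Copulas give no mass to the lines $u=1/2$ and $v=1/2$, so mollification justifies this choice.

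Since $(\partial_q+\cA)f_q=0$, and likewise for $g_q$, the terms with first derivatives of $\Phi$ cancel. The remaining integrand is $\frac18\E_q[y^\top\nabla^2\Phi\,y]$, where $y=(f_q'(U)h_U(U'),\,g_q'(V)h_V(V'))^\top$. Taking $\Phi(x_1,x_2)=x_1x_2$ gives \eqref{duhamel}. For convex $\Phi$ the integrand is nonnegative. Taking $g=f$ and $\Phi=\{(x_1\pm x_2)^2+\varepsilon\}^{1/2}$, and letting $\varepsilon\to0$, gives \eqref{L1} on $\mathcal V$. Both sides of \eqref{L1} are continuous in $f\in L^2$.
\end{proof}

Write $\lambda_t=\lambda(C_t)$. Suppose that $|B_q(f,g)|\leq\gamma\{\cE(f)+\cE(g)\}/2$ for all $q\in[s,t]$ and all $f,g\in\mathcal V$. Then
\begin{equation}\label{mix}
\lambda_t\leq\max\left\{x\lambda_s+(1-x)\gamma:\ 0\leq x\leq e^{-(1+\theta)(t-s)}\right\}.
\end{equation}
To see this, take $f$ and $g$ of unit norm in \eqref{duhamel} and put $x=(\|f_s\|^2+\|g_s\|^2)/2$. The first term is at most $x\lambda_s$. The integral is at most $(1-x)\gamma$, because $\frac{\mathrm d}{\mathrm dq}\|f_q\|^2=\cE(f_q)$. The bound on $x$ follows from \eqref{gap}.

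\begin{lemma}\label{lemlogistic}
If $\sup_{s\leq q\leq t}\lambda_q<1$, then $\lambda_t/(1-\lambda_t)\leq e^{-\theta(t-s)}\lambda_s/(1-\lambda_s)$.
\end{lemma}

\begin{proof}
For $f\in\mathcal V$ let $F(u,u')=\frac12f'(u)h_u(u')$. Its squared $L^2$ norm is $\cE(f)$, and its integral over $u'$ is zero. Its integral over $u$ is
\[
F_1(u')=\tfrac12\{f(1-u')-f(u')\},\qquad\text{so}\quad\|F_1\|\leq\|f\|.
\]
The difference $F_2=F-F_1$ integrates to zero in each variable, and $\|F_2\|^2=\cE(f)-\|F_1\|^2$. Define $G_1$ and $G_2$ from $g$ in the same way. The mixed terms vanish by independence of the two draws, so
\begin{equation}\label{split}
B_q(f,g)=\E_qF_1(U')G_1(V')+\E_qF_2(U,U')G_2(V,V').
\end{equation}
On functions with mean zero, the conditional expectation operator of $C_q$ has norm $\lambda_q$, and its tensor square has norm $\lambda_q^2$. Thus $|B_q(f,g)|\leq\lambda_q\|F_1\|\|G_1\|+\lambda_q^2\|F_2\|\|G_2\|$. With \eqref{gap}, this gives
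\[
|B_q(f,g)|\leq\Theta(\lambda_q)\frac{\cE(f)+\cE(g)}2,\qquad\Theta(\lambda)=\lambda^2+\frac{\lambda-\lambda^2}{1+\theta}.
\]
The function $\Theta$ is increasing, and $\Theta(\lambda)<\lambda$ for $0<\lambda<1$.

Let $\lambda^*=\sup_{[s,t]}\lambda_q$. Applying \eqref{mix} on $[s,q]$ for each $q\leq t$ gives $\lambda^*\leq\max\{\lambda_s,\Theta(\lambda^*)\}$. Since $\lambda^*<1$, this forces $\lambda^*=\lambda_s$. We may therefore take $\gamma=\Theta(\lambda_s)$ in \eqref{mix}, which gives
\[
\lambda_t\leq\lambda_s-\kappa\lambda_s(1-\lambda_s),\qquad\kappa=\frac\theta{1+\theta}\left(1-e^{-(1+\theta)(t-s)}\right).
\]
Hence $\lambda_t/(1-\lambda_t)\leq(1+\kappa)^{-1}\lambda_s/(1-\lambda_s)$. The same bound holds on every subinterval. Divide $[s,t]$ into equal parts, multiply the bounds, and let the mesh tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmrad}]
Maximal correlation is not continuous in the copula, so the hypothesis of Lemma \ref{lemlogistic} needs proof. Define
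\[
\lambda_t^\circ=\sup_{0<u,v<1}\frac{|\E_th_u(U)h_v(V)|}{2\sqrt{\bar u\bar v}}.
\]
Integrating first over $(U',V')$ and then using the Cauchy--Schwarz inequality gives $|B_q(f,g)|\leq\lambda_q^\circ\sqrt{\cE(f)\cE(g)}$. So \eqref{mix} holds with $\gamma=\sup_{[s,t]}\lambda_q^\circ$.

Suppose that for some $\varepsilon\in(0,1]$, all $u$ and both signs,
\begin{equation}\label{sep}
\E_t|h_u(U)\pm h_u(V)|\geq4\varepsilon\bar u.
\end{equation}
We claim that $\lambda_t^\circ\leq1-\varepsilon/8$. The variable in \eqref{sep} is an integer, so its second moment is also at least $4\varepsilon\bar u$. Since $\|h_u\|^2=2\bar u$, this gives $|\E_th_u(U)h_u(V)|\leq2\bar u(1-\varepsilon)$. If $\bar u\leq\bar v$, it follows that
\[
|\E_th_u(U)h_v(V)|\leq\min\{2\bar u,\ 2\bar u(1-\varepsilon)+2(\bar v-\bar u)\}.
\]
Use the first bound if $\bar v\geq(1+\varepsilon/2)\bar u$ and the second otherwise. The case $\bar v\leq\bar u$ is the same, and the claim follows.

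(a) Fix $T$, let $0<t\leq T$, and put $g=e^{t\cA}h_u$ and $\delta=\min(1/2,\bar u+t)$. On $[0,1/2]$, the function $g$ is the radial solution of the Dirichlet heat equation in the unit disc, started from the indicator of the disc of radius $\sqrt{2\bar u}$. Comparison with the heat kernel of the plane gives
\[
\|g\|_\infty\leq\min(1,4\bar u/t)\leq5\bar u/\delta.
\]
Let $\chi$ be the odd function equal to $\varphi_1(x/(2\delta))$ on $[0,\delta]$ and zero on $[\delta,1/2]$. It corresponds to the first Dirichlet eigenfunction of the disc of radius $\sqrt{2\delta}$, and $\|\chi\|^2=2\delta$. The Dirichlet heat kernel increases with the domain, so $e^{t\cA}\chi\geq e^{-j_1^2t/(16\delta)}\chi$ on $[0,1/2]$. Moreover $t/\delta\leq\max(1,2T)$, and $\langle h_u,\chi\rangle\geq c\bar u$ because $\bar u\leq\delta$ and $\chi$ decreases on $[0,\delta]$. Thus $\langle g,\chi\rangle\geq c\bar u$, and $\|g\|^2\geq c\bar u^2/\delta$, with $c$ depending only on $T$. By \eqref{L1},
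\[
\E_t|h_u(U)\pm h_u(V)|\geq\frac{\E_0(g(U)\pm g(V))^2}{2\|g\|_\infty}\geq\frac{(1-\lambda_0)\|g\|^2}{\|g\|_\infty}\geq c(1-\lambda_0)\bar u.
\]
So $\sup_{[0,T]}\lambda_t^\circ<1$. By \eqref{mix} with $s=0$, also $\sup_{[0,T]}\lambda_t<1$. Lemma \ref{lemlogistic} gives the stated bound.

For sharpness, take a flow from the radially symmetric copula with density $1+\varphi_1(u)\varphi_1(v)/4$. This density is positive because $\|\varphi_1\|_\infty<2$. Here $\lambda_0=1/4$, so $\lambda_t\leq e^{-\theta t}/3$. Let $y(t)=\E_t\varphi_1(U)\varphi_1(V)$. For $f=\varphi_1$ we have $F_1=-\varphi_1$ and $\|F_2\|^2=\theta$. By \eqref{duhamel} and \eqref{split}, for almost every $t$,
\[
y'(t)=-(1+\theta)y(t)+B_t(\varphi_1,\varphi_1)\geq-\theta y(t)-\theta\lambda_t^2.
\]
Integrating gives $e^{\theta t}y(t)\geq1/4-1/9>1/8$, and $\lambda_t\geq y(t)$.

(b) The quantity $\min_\pm\E_0|\varphi_1(U)\pm\varphi_1(V)|$ is continuous in $C_0$. It vanishes only at $M$ and $W$, since $\varphi_1$ is odd and strictly monotone. It is therefore bounded away from zero on $\mathcal K$. The function $h_u$ is odd, with $\langle h_u,\varphi_1\rangle\geq c\bar u$ and $|\langle h_u,\varphi_l\rangle|\leq K\bar u\sqrt l$. Expanding $e^{t\cA}h_u$ in \eqref{L1} and separating the first term gives, for $t\geq1$,
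\[
\E_t|h_u(U)\pm h_u(V)|\geq\bar u\left(ce^{-j_1^2t/8}-Ke^{-j_2^2t/8}\right).
\]
So there are $t_0\geq1$ and $c>0$, depending only on $\mathcal K$, such that $1-\lambda_t^\circ\geq ce^{-j_1^2t/8}$ for $t\geq t_0$. By \eqref{mix} with $s=t-1$,
\[
1-\lambda_t\geq(1-e^{-1})\,ce^{-j_1^2t/8}\qquad\text{for }t\geq t_0+1.
\]
Lemma \ref{lemlogistic} with $s=t_0+1$ now proves (b).

(c) If $\bar C$ were $M$ or $W$, then $C$ would be concentrated on the same diagonal and would equal it. So for small $\delta$, the set $\mathcal K$ of symmetric copulas within $3\delta$ of $\bar C$ or of $\Pi$ contains neither $M$ nor $W$. By (b), there is an integer $T\geq1$ such that every flow from $\mathcal K$ stays within $\delta$ of $\Pi$ from time $T$ on.

Suppose that $\bar C_n^k$ is within $2\delta$ of $\bar C$ or of $\Pi$. Apply Theorem \ref{thmflow} from round $k$, with horizon $2T$. Except with probability $e^{-cn}$, both $C_n^{k'}$ and $\bar C_n^{k'}$ are within $2\delta$ of $\Pi$ for all $k'$ between $k+nT$ and $k+2nT$. Using this for $k=0,nT,2nT,\ldots$ gives, once $N\geq nT$,
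\[
\pr(\|C_n^N-\Pi\|_\infty>2\delta)\leq\pr(\|\bar C_n^0-\bar C\|_\infty>2\delta)+Ne^{-cn}\to0.\qedhere
\]
\end{proof}

\subsection{Size control}

\begin{proof}[Proof of Theorem \ref{thmserial}]
Condition on the configuration after $k$ rounds. Let $\tilde C$ be the empirical distribution of the reflected points $w_i$ in the next round, so that
\[
(\tilde C-\bar C_n^k)(z)=\frac1{2n}\sum_i\epsilon_i\{\ind(z_i\leq z)-\ind(\pi z_i\leq z)\}.
\]
Put $A=\|\tilde C-\bar C_n^k\|_\infty$. The margins of $\bar C_n^k$ are uniform on the grid, so ranking moves each coordinate by at most $A+1/n$. Hence $\|C_n^{k+1}-\bar C_n^k\|_\infty\leq3A+4/n$. The value $T_n^{k+1}$ of the statistic $T_n$ after $k+1$ rounds is thus at most $2\sqrt n(3A+4/n)$.

For $z=(u,v)$, the $i$th summand above vanishes unless exactly one coordinate of $z_i$ is at most $\min(u,v)$. The fraction of such indices is at most $2\|C_n^k-M\|_\infty$. Differences of quadrant indicators have polynomial covering numbers, uniformly over empirical measures. Dudley's entropy bound for Rademacher processes \citep[Cor.\ 2.2.8]{VW96} therefore gives $\sqrt n\,\E A\leq K\|C_n^k-M\|_\infty^{1/4}$. Theorem \ref{thmex}(b) holds for every sequence of rounds that is large relative to $n$, so $\E\|C_n^k-M\|_\infty\to0$ uniformly over $k\geq\sqrt{nN}$. Consequently $N^{-1}\sum_{k=1}^N\E T_n^k\to0$. Since $R_n$ and $S_n$ are at most $T_n^2$, all three critical values tend to zero in probability.

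It remains to show that the observed statistics have almost surely positive limits. By \citet[Prop.\ 3]{GNQ12}, they converge in law to $\iint\mathbb G^2\dd u\dd v$, $\int\mathbb G^2\dd C$ and $\|\mathbb G\|_\infty$. Here $\mathbb G$ is a continuous centered Gaussian process, and $\mathbb G(z)$ has the variance of the centered variable
\begin{equation}\label{infl}
\ind(Z\leq z)-\ind(\pi Z\leq z)-\nabla C(z)^\top h(z,Z),\qquad Z=(U,V)\sim C.
\end{equation}
It suffices to find $z$ in the support of $C$ where this variance is positive. By regularity, each $\dot C_1(u,\cdot)$ is a continuous distribution function, and $\int_0^1\dot C_1(u,u)\dd u=\pr(V\leq U)=1/2$. Choose $u\in(0,1)$ with $\dot C_1(u,u)<1$. Let $v$ be the smallest point at which $\dot C_1(u,v)=\{1+\dot C_1(u,u)\}/2$. By continuity of $\dot C_1$, the point $z=(u,v)$ is in the support of $C$, and the event $\{U\leq u<V\leq v\}$ has positive probability. On that event \eqref{infl} equals $1-\dot C_1(z)>0$.
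\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsize}]
Put $\delta=n^{-7/5}$. We may take the data to be $(X_i-\delta Y_i,X_i+\delta Y_i)$, with all $X_i$ and $Y_i$ independent and standard normal. Join $i$ and $j$ by an edge if the two observations are discordant, that is, if $|X_i-X_j|<\delta|Y_i-Y_j|$. A point with a coordinate between those of two discordant points is discordant with one of them. So each connected component occupies an interval of ranks, the same in both coordinates. A round acts separately and independently on these components.

Conditioning on the $Y_i$ shows that a given tree on $k\leq5$ vertices is present with probability at most $K\delta^{k-1}$. Since $n^4\delta^3\to0$, with probability tending to one all components have at most three vertices. On this event, paths on three vertices are the 3-cycles of the rank permutation, and triangles are reversals of three consecutive ranks. All components other than 3-cycles are their own inverses. If there are $A$ paths on three vertices, direct evaluation gives $R_n=2A/n^3$ and $S_n=A/n^2$. The same formulas hold after a round.

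Let $A$ and $B$ count the triples that induce a path and a triangle respectively. Condition on three of the $Y_i$, with consecutive gaps $a$ and $b$. In terms of the corresponding differences $\delta x$ and $\delta y$ of the $X_i$, the three edges are present when $|x|<a$, $|y|<b$ and $|x+y|<a+b$. The region with three edges has area $4ab$. The region with exactly two has area $4(a^2+b^2)\geq8ab$. By dominated convergence, $\E A\sim c_An^3\delta^2$ and $\E B\sim c_Bn^3\delta^2$ with $c_A\geq2c_B>0$. Here $n^3\delta^2=n^{1/5}$. By the tree bound, both variances are $O(n^3\delta^2+n^4\delta^3+n^5\delta^4)$. Hence $A\to\infty$ in probability and $\pr(B\leq A)\to1$.

Consider one round applied to the 3-cycle $(1,2),(2,3),(3,1)$. If no point or every point is reflected, the result is a 3-cycle. Suppose that exactly one point is reflected, and consider the six orders of the $\eta_i$. If that point is $(3,1)$, one order gives a 3-cycle. If it is $(1,2)$ or $(2,3)$, two orders do, namely those in which the reflected point has the middle value. Reflecting the other two points instead only transposes the result. So a 3-cycle remains one with probability
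\[
\frac14+\frac14\left(\frac16+\frac13+\frac13\right)=\frac{11}{24}.
\]
The reversal $(1,3),(2,2),(3,1)$ becomes a 3-cycle exactly when one of its two outer points is reflected and the other is not, which has probability $1/2$.

Given the data, the number $A^*$ of 3-cycles after one round is thus a sum of independent Bernoulli variables with mean $11A/24+B/2$. When $B\leq A$, its mean and variance are at most $23A/24$, so $\pr(A^*\geq A\mid\text{data})\leq K/A$. The expected fraction of randomized statistics at least as large as the observed one therefore tends to zero. The test rejects whenever this fraction is at most $\alpha$, and Markov's inequality completes the proof.
\end{proof}

\end{document}
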